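# Pareto Polygons Through Cuts: A Short Proof and the Odd Symmetric Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Yarotsky, Golikov and Gusev that lists the Pareto-optimal terms in the loss expansion of gradient flow (GF) for the Canonical Polyadic (CP) decomposition of the identity tensor. The original proof bounds these terms by two inductions, each with three cases, that rewire Wick pairings of diagrams. We replace both by a single parity count across a cut of a graph. The proof uses no pairings or contractions, and it applies to any symmetric initialization with finite moments. The same count also settles symmetric models of odd order, which the theorem left open.

## 1 Introduction

**Motivation.** The behavior of a large model under GF depends on how its width, its input dimension and its initialization scale with each other. Yarotsky, Golikov and Gusev (2026a), cited below as YGG, classify these scalings for CP decomposition by expanding the expected loss in time. The coefficients are polynomials, and the learning regimes are read off from their Pareto-optimal monomials. The main theorem of YGG (their Theorem 4.1) lists these monomials.

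The difficult half of that theorem is that no larger monomials occur. YGG prove this by undoing diagram mergers one at a time and repairing the edge pairing after each step. The repair depends on how the removed nodes were contracted and on the symmetry of the model.

**Our contribution.** We show that no such repair is needed.

1. In Section 3 we reduce the theorem to counting the indices in a sequence of monomials whose product is a perfect square.
2. In Section 4 we obtain the full theorem of YGG. Three explicit sequences realize all the listed terms, and one congruence excludes larger ones in both the symmetric and the asymmetric model.
3. In Section 5 we apply that congruence to symmetric models of odd order. This part is not needed for the main theorem.

The whole proof of the main theorem consists of Section 3 and Appendices B and C. It relies on no earlier results. Appendix A describes related work and the ideas that we borrow.

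## 2 The setting: CP decomposition of the identity tensor

Fix an order $\nu\ge2$ and write $[N]=\{1,\dots,N\}$. A weight $u^{(m)}_{k,i}$ has an *$H$-index* $k\in[H]$, a *$p$-index* $i\in[p]$ and a *color* $m\in[\nu]$. In the asymmetric scenario (ASYM) all these weights are distinct variables. In the symmetric scenario (SYM), $u^{(m)}_{k,i}=u_{k,i}$ for all $m$.

For $I=(i_1,\dots,i_\nu)\in[p]^\nu$ put
$$w_{k,I}=\prod_{m=1}^\nu u^{(m)}_{k,i_m},\tag{1}$$
and write $\bar i=(i,\dots,i)$. The loss for the identity target is
$$L=\frac12\sum_I\Big(\sum_k w_{k,I}-\delta_{i_1=\dots=i_\nu}\Big)^2=\frac p2+\frac12\sum_{k,k',I}w_{k,I}w_{k',I}-\sum_{k,i}w_{k,\bar i}.\tag{2}$$
The weights follow the flow $d\mathbf u/dt=-T^{-1}\partial_{\mathbf u}L$. Their initial values are independent copies of $\sigma\xi$, where $\xi$ is symmetric, is not almost surely zero, and has all moments finite. YGG take $\xi\sim\mathcal N(0,1)$.

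We study the coefficients
$$Y_s=T^s\,\mathbb E\Big[\frac{d^sL}{dt^s}(0)\Big],\qquad s\ge0.$$
The constant $p/2$ in (2) affects only $Y_0$. We omit it, as does the list of terms in YGG.

## 3 Loss expansion and blocks

**Blocks.** The summands of (2) will be called *D-blocks* and *R-blocks*:
$$D(k,k';I)=w_{k,I}w_{k',I},\qquad R(k,i)=w_{k,\bar i}.$$
Blocks are distinguished by their arguments. A D-block is a product of $2\nu$ weights and an R-block of $\nu$ weights. We call these its *factors* and count them with multiplicity.

**Merging.** Let $A\star B=\sum_u\partial_uA\,\partial_uB$, where the sum is over all weights. Along the flow, $T\,dA/dt=-A\star L$. Iterating and substituting (2) gives
$$Y_s=(-1)^s\sum_{B_0,\dots,B_s}\frac{(-1)^{s_R}}{2^{s_D}}\;\mathbb E[B_0\star\dots\star B_s].\tag{3}$$
The sum is over all sequences of $s+1$ blocks, and $\star$ is applied from left to right. The numbers of D-blocks and R-blocks in a sequence are $s_D$ and $s_R=s+1-s_D$.

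For monomials $A$ and $B$, one computes $A\star B$ by crossing out a factor of $A$ and an equal factor of $B$, multiplying what is left, and summing over all choices. This suggests the following definition.

**Definition 3.1.** A sequence of blocks $B_0,\dots,B_s$ is *admissible* if

- **(i)** the monomial $B_0\cdots B_s$ is a perfect square;
- **(ii)** for $r=1,\dots,s$ in turn, one can cross out a factor of $B_r$ together with an equal, not yet crossed, factor of an earlier block.

Its *type* is $(q,n)$ if it uses $q$ distinct $p$-indices and $n$ distinct $H$-indices.

We will use a weaker and a stronger form of (ii):

- **(ii⁻)** every block after the first shares a weight with an earlier block;
- **(ii⁺)** for every $r\ge1$, at least two factors of $B_{r-1}$ are weights that occur in $B_r$.

Clearly (ii) implies (ii⁻). Also (ii⁺) implies (ii), because before step $r$ at most one factor of $B_{r-1}$, and none of $B_r$, has been crossed out.

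**Pareto-optimal terms.** Order the pairs $(q,n)$ coordinatewise. A term $p^qH^n\sigma^{2l}$ of a polynomial is *Pareto-optimal* if $(q,n)$ is maximal among its terms with the same $l$.

**Proposition 3.2 (B).** *$Y_s$ is a polynomial in $p,H,\sigma^2$. Up to nonzero coefficients, its Pareto-optimal terms are $p^qH^n\sigma^{\nu(s_D+1)+(\nu-2)s}$, where $0\le s_D\le s+1$ and $(q,n)$ is maximal among the types of admissible sequences with the given $s$ and $s_D$.*

## 4 The Pareto polygons

Put
$$Q(n,s_D)=1+(\nu-1)s_D-\kappa(n-1),\qquad \kappa=\begin{cases}\nu/2,&\text{SYM, even }\nu,\\ \nu-1,&\text{ASYM}.\end{cases}$$

**Theorem 4.1 (YGG; proof in C).** *Consider ASYM, or SYM with even $\nu$. Up to nonzero coefficients, the Pareto-optimal terms of $Y_s$ are*
$$p^{Q(n,s_D)}H^n\sigma^{\nu(s_D+1)+(\nu-2)s},\qquad 0\le s_D\le s+1,\quad 1\le n\le s_D+1.$$
*In SYM every one of them is present. In ASYM the absent ones are exactly (a) those with odd $s_R$, and (b) the one with $(n,s_D)=(s+2,s+1)$.*

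The formula for $Q$ can be read as follows. Starting from one $p$-index, each D-block introduces at most $\nu-1$ more. Split the $H$-indices into two parts and take the *last* D-block that joins them. A $p$-index introduced by this block occurs in no other block joining the two parts. Parity then forces the block to fall short of $\nu-1$ by at least $\kappa$. Every split has such a block, so there are at least $n-1$ of them.

## 5 SYM with odd $\nu$

YGG leave this scenario open. Here an R-block has odd degree in a single weight, so R-blocks can remove parity obstructions. The answer therefore depends on their number.

**Theorem 5.1 (D).** *Consider SYM with $\nu=2\mu+1\ge3$. Then $Y_s$ has no terms with odd $s_R$. For even $s_R$ its Pareto-optimal terms are, up to nonzero coefficients,*
$$p^{1+(\nu-1)s_D-\Delta_n}H^n\sigma^{\nu(s_D+1)+(\nu-2)s},$$
*with $n$ and $\Delta_n$ as follows.*

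1. *If $s_R=0$, then $1\le n\le s_D$, with $\Delta_1=0$ and $\Delta_n=\mu n$ for $n\ge2$.*
2. *If $s_R\ge2$, put $g=\lfloor(s_R-2)/4\rfloor$. Then $\min(\lfloor g/\mu\rfloor,s_D)+1\le n\le s_D+1$ and $\Delta_n=\max(0,\mu(n-1)-g)$.*

## 6 Discussion

**Initialization.** The proof uses only independence, identical distribution, and the fact that a monomial has positive mean if it is a square and zero mean otherwise. The Pareto polygons are thus the same for Gaussian, uniform and random-sign initializations, although the coefficients may differ.

**Scope.** Like the original theorem, these results concern each coefficient $Y_s$ separately. They make no claim about summing the loss expansion.

## A Literature survey

**Loss expansions.** The closest work is YGG, whose Appendix D is the only previous proof of Theorem 4.1 known to us. We take from that paper the operation $\star$, the split of the loss into D- and R-terms, the observation that terms with equal $s_D$ have equal signs, and the use of color parity for the ASYM exceptions. The sequences in Appendix C.1 are explicit variants of their flower and ring constructions. The main new ingredient is the optimality argument in Appendix C.2.

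Related expansions for wide networks appear in Dyer and Gur-Ari (2020) and Huang and Yau (2020). Golikov et al. (2026) apply the method of YGG to a different model, the linear autoencoder. Yarotsky et al. (2026b) study CP trajectories in the limit of vanishing initialization.

**The moment method.** Grouping index sequences by their distinct values and counting first occurrences ("innovations") is standard in random matrix theory (Wigner, 1955; Bai and Silverstein, 2010). For $\nu=2$ our bound reads $q+n\le s_D+2$, the familiar tree bound for Wishart moments. Moments of sums of random product tensors are analyzed by Ambainis et al. (2012) and Collins et al. (2021).

**Cuts.** Selecting the extreme edge across each cut is the classical rule for building an optimal spanning tree (Prim, 1957). We apply it with the edges ordered by their position in the sequence.

## B Proof of Proposition 3.2

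The polynomial $B_0\star\dots\star B_s$ is a sum of monomials, one for each way of carrying out (ii). Each equals $B_0\cdots B_s$ divided by a square, and has degree
$$2\nu s_D+\nu s_R-2s=\nu(s_D+1)+(\nu-2)s.$$
A monomial has positive mean if it is a square and zero mean otherwise. So the expectation in (3) is positive for admissible sequences and zero for all others.

This expectation does not depend on $p$ or $H$, and it is unchanged when the $p$-indices and the $H$-indices are renamed injectively. Grouping sequences by the two sets of indices that they use, we get
$$Y_s=\sum_{s_D=0}^{s+1}\frac{(-1)^{s+s_R}}{2^{s_D}}\,\sigma^{\nu(s_D+1)+(\nu-2)s}\sum_{q,n}c_{s_D,q,n}\binom pq\binom Hn .$$
Here $c_{s_D,q,n}$ is positive if $(q,n)$ is the type of an admissible sequence with these $s,s_D$, and zero otherwise.

Different values of $s_D$ give different powers of $\sigma$. The polynomial $\binom pq\binom Hn$ equals $p^qH^n/(q!\,n!)$ plus terms with smaller exponent pairs. Thus every exponent pair in the inner sum is at most some type, and a maximal type $(q,n)$ appears with coefficient $c_{s_D,q,n}/(q!\,n!)\neq0$. ∎

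## C Proof of Theorem 4.1

Fix $s$ and $s_D$. The function $Q(n,s_D)$ strictly decreases in $n$. By Proposition 3.2, it suffices to show that the type $(Q(n,s_D),n)$ occurs for each $n$ allowed by the theorem, that no other $n$ occurs, and that $q\le Q(n,s_D)$ for every admissible sequence.

### C.1 Realizability

The symbols $j_2,j_3,\dots$ denote distinct $p$-indices, chosen anew for each block and used nowhere else. A *petal* is a block $D(1,1;(1,j_2,\dots,j_\nu))$. It is a square, contains the weight $u^{(1)}_{1,1}$ twice, and brings $\nu-1$ indices of its own.

**SYM, even $\nu$.** Take $s_D+1-n$ petals, then the blocks
$$D\big(1,k;(1,1,j_2,j_2,\dots,j_{\nu/2},j_{\nu/2})\big),\qquad k=2,\dots,n,$$
then $s_R$ copies of $R(1,1)$. Every block is a square divisible by $u_{1,1}^2$, so (i) and (ii⁺) hold. The number of $p$-indices is
$$1+(\nu-1)(s_D+1-n)+(\nu/2-1)(n-1)=Q(n,s_D).$$

**ASYM, even $s_R\ge2$.** Put $v_k=w_{k,\bar1}$. Take $s_D+1-n$ petals, then the blocks
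$$v_1,\ \ v_1v_2,\ \dots,\ v_{n-1}v_n,\ \ \underbrace{v_n,\dots,v_n}_{s_R-1}.$$

**ASYM, $s_R=0$ and $n\le s_D$.** Put $v_k=w_{k,(1,2,\dots,\nu)}$. Take $s_D-n$ petals, then the $n$ blocks
$$v_1v_2,\ \dots,\ v_{n-1}v_n,\ \ v_nv_1.$$

In both ASYM sequences each $v_k$ appears an even number of times, which gives (i). A block that follows a petal contains $u^{(1)}_{1,1}$, and all other consecutive blocks share some $v_k$, which has $\nu\ge2$ factors. This gives (ii⁺). Both sequences use $1+(\nu-1)(s_D+1-n)=Q(n,s_D)$ distinct $p$-indices.

### C.2 Optimality

Consider a sequence of type $(q,n)$ that satisfies (i) and (ii⁻).

**The ASYM exceptions.** There are $2s_D+s_R$ factors of color 1. By (i), each of the $n$ $H$-indices carries a positive even number of them. Hence $s_R$ is even, and $n\le s_D$ if $s_R=0$. This excludes (a) and (b).

**Deficits.** Choose a $p$-index of $B_0$ as the *root*. Call any other $p$-index *new* in the first block that contains it. By (ii⁻) and the choice of the root, every block contains a $p$-index that is not new in it. So an R-block has no new indices, and the new indices of $D(k,k';I)$ fill at most $\nu-1$ positions of $I$.

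Define the *deficit* of a D-block as $\nu-1$ minus the number of its new indices. Deficits are nonnegative, and their sum $\Delta$ satisfies
$$q=1+(\nu-1)s_D-\Delta.\tag{4}$$
We must show that $\Delta\ge\kappa(n-1)$.

**Cuts.** Let $\Gamma$ be the multigraph on the $n$ $H$-indices in which each block $D(k,k';I)$ is an edge between $k$ and $k'$. By (ii⁻) it is connected, so $n\le s_D+1$.

A *cut* is a nonempty proper subset $S$ of the vertices. An edge *crosses* $S$ if exactly one of its ends lies in $S$. Call a D-block *closing* if, for some cut, it is the last block in the sequence that crosses this cut. Every cut is crossed by a closing block, so the closing blocks connect all $n$ vertices. **There are therefore at least $n-1$ closing blocks.** The next lemma completes the proof of the theorem.

**Lemma C.1.** *Every closing block has deficit at least $\kappa$.*

*Proof.* Let $D(k,k';I)$ be the last block crossing $S$, and let $j$ be new in it. All other blocks crossing $S$ come earlier, so they do not contain $j$.

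Let $N_m$ be the number of factors $u^{(m)}_{h,j}$ with $h\in S$ in the whole sequence. (In SYM, a factor keeps the color that it has in (1).) A D-block that does not cross $S$ contributes $0$ or $2$ to $N_m$. Each block $R(h,j)$ with $h\in S$ contributes $1$. If there are $\rho$ such R-blocks, then
$$N_m\equiv\rho+\delta_{i_m=j}\pmod 2,\qquad m=1,\dots,\nu.\tag{5}$$

In ASYM every $N_m$ is even by (i). Then $\delta_{i_m=j}$ does not depend on $m$, so $j$ fills all $\nu$ positions of $I$. This is impossible for a new index. The block thus has no new indices, and its deficit is $\nu-1$.

In SYM the sum $\sum_mN_m$ is even by (i), so
$$\#\{m:i_m=j\}\equiv\nu\rho\pmod2.\tag{6}$$
For even $\nu$, each new index therefore fills at least two of the at most $\nu-1$ available positions. There are at most $\nu/2-1$ new indices, and the deficit is at least $\nu/2$. ∎

## D Proof of Theorem 5.1

The product of the blocks has degree $\nu(2s_D+s_R)$, so (i) forces $s_R$ to be even. We show that the possible values of $n$ are $1,\dots,s_D$ for $s_R=0$ and $1,\dots,s_D+1$ for $s_R\ge2$. We also show that for each of them the least total deficit is given by the formula for $\Delta_n$.

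The theorem then follows from (4) and Proposition 3.2. Indeed, $\Delta_n$ strictly increases after its last zero, and the stated range of $n$ starts at that zero.

### D.1 Realizability

Let
$$E_k=D\big(k,k+1;(1,j_1,j_1,\dots,j_\mu,j_\mu)\big),$$
with distinct indices $j_1,\dots,j_\mu$ used nowhere else. This block equals $u_{k,1}u_{k+1,1}$ times a square. With root $1$ it has deficit $\mu$, while petals have deficit $0$.

**The case $s_R=0$.** For $n=1$ take $s_D$ petals. For $2\le n\le s_D$ take $s_D-n$ petals and then $E_1,\dots,E_n$, reading the $H$-index $n+1$ as $1$. The product is a square. Condition (ii) holds by linking each block to its predecessor through a weight $u_{k,1}$. The total deficit is $\Delta_n$.

**The case $s_R\ge2$.** Take $s_D+1-n$ petals, then $R(1,1),E_1,\dots,E_{n-1}$, then $s_R-1$ copies of $R(n,1)$. This sequence is admissible for the same reasons, and $\Delta=\mu(n-1)$.

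Now perform the following change $\min(g,\mu(n-1))$ times:

1. In some $E_k$, replace a pair $j,j$ by $j,j'$ with an unused index $j'$.
2. Delete four copies of $R(n,1)$. At least one copy always remains, since $4g\le s_R-2$.
3. Append $R(k,j)$, $R(k,j')$, $R(k+1,j)$ and $R(k+1,j')$.

The product stays a square, and each appended block can be linked to its own uncrossed factor of $E_k$. Each change lowers $\Delta$ by one, so we end with $\Delta=\Delta_n$.

### D.2 Optimality

Equations (4) and (6), the bound $n\le s_D+1$ and the count of closing blocks hold for every $\nu$, and they use only (i) and (ii⁻). By (ii⁻), the blocks form a connected graph under the relation of sharing a weight. We may therefore reorder them to start from any chosen block while keeping (ii⁻). By (4), this does not change $\Delta$.

Call a $p$-index *marked* if it occurs in an R-block. By (6), an unmarked index that is new in a closing block fills an even number of its positions.

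**The case $s_R\ge2$.** A D-block has an even number of factors with any given $p$-index. By (i), each marked index thus occurs in at least two R-blocks, so there are at most $s_R/2$ marked indices. Start the sequence with an R-block. Then the root is marked, and at most $s_R/2-1$ marked indices are new anywhere.

A closing block with $b$ marked new indices has at most $b+(2\mu-b)/2$ new indices, so its deficit is at least $\mu-b/2$. Summing over $n-1$ closing blocks gives
$$\Delta\ge\mu(n-1)-\frac{s_R-2}{4}.$$
Since $\Delta$ is a nonnegative integer, $\Delta\ge\Delta_n$.

**The case $s_R=0$.** Each edge end at a vertex $k$ of $\Gamma$ contributes $\nu$ factors with $H$-index $k$. By (i), all degrees in $\Gamma$ are even. Hence $n\le s_D$, and every cut is crossed by an even number of edges. For $n=1$ there is nothing more to prove, so let $n\ge2$.

For each block $D(k,k';I)$ with $k\ne k'$, count the indices of odd multiplicity in $I$. This count is odd. Let $2c+1$ be its minimum, and start the sequence with a block attaining it. This first block has at most $(2c+1)+(\mu-c)$ distinct $p$-indices, one of which is the root, so its deficit is at least $\mu-c$. It is not closing, because any cut that it crosses is also crossed by a later block.

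A closing block has at least $2c+1$ indices of odd multiplicity. None of them is new, since no index is marked. It therefore has at most $\mu-c$ new indices, and its deficit is at least $\mu+c$. Altogether,
$$\Delta\ge(\mu-c)+(n-1)(\mu+c)=\mu n+(n-2)c\ge\mu n.\qquad∎$$
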